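# Long Steps Accelerate VR-SGD: Near-Optimal Variance Reduction without Momentum for Ridge and Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** VR-SGD is the variant of SVRG that uses the average of an epoch as the next snapshot and its last iterate as the next starting point. Shang et al. observed that, with varying learning rates, it performs as well as momentum methods on ridge and logistic regression, but they proved only unaccelerated rates for it. We show that VR-SGD can be accelerated without momentum. It suffices to take one long step along the snapshot gradient between epochs, with learning rates from an explicit sequence. For quadratic objectives with $n$ components and condition number $\kappa$, the cost is $\widetilde{\mathcal O}((n+\sqrt{n\kappa})\log(1/\epsilon))$, which is optimal up to logarithmic factors. For quasi-self-concordant objectives, including logistic regression, the same bound holds with $n$ multiplied by a radius parameter, and the rate without strong convexity is $\widetilde{\mathcal O}(1/T^2)$. The only problem constant that the method needs is the smoothness constant. The proof shows that a damped Chebyshev schedule tolerates relative errors from both sampling and curvature.

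## 1 Introduction

We study the finite-sum problem

$$\min_{x\in\mathbb R^d}\ F(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where each $f_i$ is convex and $L$-smooth. A smooth regularizer is absorbed into the components. Given data $(w_i,b_i)$, the main examples are

- ridge regression, with $f_i(x)=\frac12(w_i^Tx-b_i)^2+\frac\tau2\|x\|^2$;
- logistic regression, with $f_i(x)=\log(1+e^{-b_iw_i^Tx})+\frac\tau2\|x\|^2$.

When $F$ is $\mu$-strongly convex, we write $\kappa=L/\mu$.

### 1.1 Variance Reduced SGD

SVRG [2] and Prox-SVRG [3] correct a sampled gradient by means of the full gradient at a snapshot. They solve (1) with $\mathcal O((n+\kappa)\log(1/\epsilon))$ component gradients, and both begin each epoch at the snapshot.

VR-SGD [1] separates these two points. Its snapshot is the average of the previous epoch, while its iterates continue from where they stopped. In the experiments of [1], this choice tolerated larger learning rates, and increasing them made the method competitive with accelerated algorithms.

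### 1.2 Accelerated SGD

Catalyst [4], Katyusha [5] and MiG [6] improve $n+\kappa$ to $n+\sqrt{n\kappa}$ by using momentum. This order is optimal in high dimension [7]. For methods whose coefficients are fixed in advance, it is optimal already on quadratics [8].

The experiments of [1] raise the question whether learning rates can take the place of momentum. The schedule used there cannot do so in the worst case. On a quadratic the expected iterate follows gradient descent, so rates of order $1/L$ need $\Omega(\kappa)$ steps. Much longer steps are required.

Long steps, however, magnify errors. To obtain an accelerated stochastic method, one must control the magnified errors without paying for polynomially small variance.

### 1.3 Our Contributions

- We show that on a quadratic, a VR-SGD epoch followed by a step along the snapshot gradient is, in expectation, exactly one step of a preconditioned gradient method. The identity uses both of the choices that define VR-SGD.
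- We construct learning rates that remain stable under relative errors of inverse polylogarithmic size. The errors may be biased and may depend on the whole trajectory.
- We prove accelerated rates with and without strong convexity (Table 1). To our knowledge, these are the first bounds of order $n+\sqrt{n\kappa}$ for an SVRG-type method without momentum. The method needs neither $\mu$ nor the target accuracy.
- We show that with the last-iterate snapshot of SVRG, the same long steps amplify the second moment by a factor that grows linearly in $n$.

**Table 1.** Component evaluations for strongly convex problems, without logarithmic factors. The parameter $\Lambda$ is defined in Section 2.1.

| Method | Objective | Momentum | Cost |
|---|---|---|---|
| SVRG [2], VR-SGD [1] | smooth | no | $n+\kappa$ |
| Silver steps [13] | smooth | no | $n\kappa^{0.7864\ldots}$ |
| Chebyshev steps [9] | quadratic | no | $n\sqrt\kappa$ |
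| Katyusha [5], MiG [6] | smooth | yes | $n+\sqrt{n\kappa}$ |
| Theorem 2 | quasi-self-concordant | no | $n\Lambda+\sqrt{n\Lambda\kappa}$ |
| Theorem 3 | quadratic | no | $n+\sqrt{n\kappa}$ |

The results do not cover arbitrary smooth convex objectives or non-smooth regularizers. The logarithmic factors have large exponents, which we have not optimized, and we make no experimental claim.

## 2 Preliminary and Related Work

We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_A^2=v^TAv$. The letters $c$ and $C$ denote positive absolute constants, and $X\lesssim Y$ means $X\le CY$. The notation $\widetilde{\mathcal O}(Y)$ means $\mathcal O(Y\log^C(2+Y))$. An oracle call returns the value and gradient of one component.

For an integer $r\ge1$, let $\nu(r)$ be the exponent of the largest power of two dividing $r$, and put $A_r=4^{\nu(r)}$.

### 2.1 Basic Assumptions

**Assumption 1 (Smoothness).** Each $f_i$ is convex with an $L$-Lipschitz gradient. The function $F$ attains its minimum $F^*$ on a nonempty set $X^*$.

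This implies the standard inequality (see, e.g., [5])

$$\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le2L\,[F(x)-F(y)-\langle\nabla F(y),x-y\rangle].\tag{2}$$

**Assumption 2 (Quasi-self-concordance [20]).** $F$ is three times continuously differentiable, and for some $M\ge0$,

$$|D^3F(x)[u,v,v]|\le M\|u\|\;v^T\nabla^2F(x)v\qquad\text{for all }x,u,v.$$

Only the average has to satisfy this condition. Ridge regression has $M=0$. Logistic regression with $\|w_i\|\le1$ and $b_i=\pm1$, as in [1], has $M=1$. Integrating along a segment gives

$$e^{-M\|x-y\|}\nabla^2F(x)\preceq\nabla^2F(y)\preceq e^{M\|x-y\|}\nabla^2F(x).\tag{3}$$

For the initial point $z_0$, define

$$\Delta_0=F(z_0)-F^*,\qquad R=\sup\{\operatorname{dist}(x,X^*):F(x)\le F(z_0)\},\qquad\Lambda=1+MR.$$

The linear rates use one more assumption, which follows from $\mu$-strong convexity.

**Assumption 3 (Quadratic growth).** $F(x)-F^*\ge\frac\mu2\operatorname{dist}(x,X^*)^2$ whenever $F(x)\le F(z_0)$.

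### 2.2 Related Work

Chebyshev learning rates for deterministic quadratics go back to Young [9]. Lebedev and Finogenov [10] found stable recursive orderings of them. Agarwal, Goel and Zhang [11] bounded the partial products of such orderings and the effect of additive perturbations. Pronzato and Zhigljavsky [12] generated steps from low-discrepancy sequences. Our dyadic factorization comes from this line of work. What we add is damping at every scale, together with an analysis of errors whose size depends on the motion of the iterates.

Silver steps [13] accelerate gradient descent on all smooth convex functions, with an exponent short of Nesterov's. That exponent is optimal for predetermined steps [14], [15], which is a reason to impose a condition such as Assumption 2. Silver-type steps have also been applied to proximal point methods [16] and to SGD [17]. Outer learning rates for SVRG are learned online in [18]. Large constant steps accelerate deterministic logistic regression on separable data [19].

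For quasi-self-concordant functions, regularized Newton methods converge in a number of steps proportional to $1+MR$ [21], [22]. Our passage from one cycle to a global rate follows the same pattern.

## 3 VR-SGD with Long Steps

### 3.1 Snapshot and Starting Points

Epoch $s$ performs $m$ steps

$$x^s_{k+1}=x^s_k-\eta\big[\nabla f_i(x^s_k)-\nabla f_i(\widetilde x^{s-1})+\nabla F(\widetilde x^{s-1})\big],\tag{4}$$

each with a fresh uniform index $i$. With $h=m\eta$, we then set

$$\widetilde x^s=\frac1m\sum_{k=0}^{m-1}x^s_k,\qquad x^{s+1}_0=x^s_m-(a_s-1)\,h\,\nabla F(\widetilde x^s).\tag{5}$$

For $a_s=1$ this is VR-SGD, with the averaging window shifted by one index. The extra step uses a gradient that VR-SGD computes anyway. It involves no difference of iterates and no gradient from an earlier snapshot.

Suppose that $F$ is quadratic with Hessian $H$ and minimizer $x^*$, and put $W=I-(I-\eta H)^m$. Given the past,

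$$\mathbb E[x^s_m]-x^*=(I-W)(x^s_0-x^*),\qquad h\,\mathbb E[\nabla F(\widetilde x^s)]=W(x^s_0-x^*).$$

Therefore

$$\mathbb E[x^{s+1}_0]-x^*=(I-a_sW)(x^s_0-x^*).$$

The condition number of $W$ is at most $1+1/(h\mu)$, which is roughly $1+\kappa/n$. This suggests that about $1+\sqrt{\kappa/n}$ epochs can suffice, provided the errors stay under control.

### 3.2 The Learning Rates

Define

$$u_0=0,\qquad u_{2k}=-\frac{u_k}2,\qquad u_{2k+1}=\frac12-\frac{u_k}2.$$

For an integer $J\ge1$, let

$$a_s=|\sin(\pi u_s)|^{-p},\qquad p=2-\frac1J.\tag{6}$$

With $p=2$ these would be Chebyshev-type steps, under which an error can persist for the whole run. The slightly smaller exponent damps errors at every scale.

### 3.3 The Algorithm

Let $c_0$ be a sufficiently small absolute constant, fixed in Appendix C.

> **Algorithm 1 (VR-SGD with long steps)**
>
> **Input:** $z_0$ and $L$.
>
> For cycles $l=1,2,\ldots$:
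>
> 1. Set $J=\nu(l)+1$, $\delta=c_0J^{-23}$, $\eta=\delta^2/(2L)$ and $m=2n$.
> 2. Set $\widetilde x^0=x^1_0=z_{l-1}$.
> 3. Run epochs $s=1,\ldots,2^J$ using (4)–(6).
> 4. Option I: let $z_l$ be the snapshot with the least objective value, including $\widetilde x^0$. Option II: let $z_l$ be the last snapshot.

We call $J$ the *order* of the cycle. Interleaving cycles of all orders, in the spirit of universal restart sequences [23], removes the need to know $\mu$, $M$ or $R$.

## 4 Algorithm Analysis

All proofs are given in the appendices.

### 4.1 Progress of One Cycle

Fix a cycle of order $J$ that starts at $x$, and let $N=2^j$ with $1\le j\le J$. For $0\le s<t\le N$, define

$$P_{s,t}(\lambda)=\prod_{s<r<t}(1-a_r\lambda),\qquad \chi_{s,t}=\frac1{(t-s)^2}+\sum_{s<r<t}\frac{A_r}{(r-s)^2(t-r)^2}.$$

**Lemma 1 (Partial products).** There is $K=CJ^{11}\ge1$ such that for all $\lambda\in[0,1]$:

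(a) $1\le a_r\le9A_r$;

(b) $(\lambda+N^{-2})|P_{s,t}(\lambda)|\le K\chi_{s,t}$ and $(\lambda+N^{-2})|P_{0,t}(\lambda)|\le K/t^2$;

(c) $|1-P_{s,N}(\lambda)|\le K\min\{1,N^2\lambda\}$;

(d) $1-|P_{0,N}(\lambda)|\gtrsim\min\{1,N^2\lambda\}$ and $|1-P_{0,N}(\lambda)|\lesssim\min\{1,N^2\lambda\}$.

A single coefficient $A_t\chi_{s,t}$ can be as large as $N^2$. The next lemma shows that feedback through these coefficients is nevertheless harmless when its strength is of order $J^{-2}$.

**Lemma 2 (Error propagation).** Let $\theta=1/(16(J+1))$. Suppose that nonnegative numbers satisfy $d_0\le E$ and

$$d_t\le A_t\Big(\frac E{t^2}+\frac{\theta^2}{12}\sum_{s=0}^{t-1}\chi_{s,t}d_s\Big),\qquad1\le t\le N.$$

Then $\sum_{t=0}^Nd_t\le4E/\theta$.

We measure progress against an exact proximal step:

$$\Theta_T(x)=F(x)-\min_z\Big\{F(z)+\frac{\|z-x\|^2}{2T}\Big\}.$$

**Lemma 3 (Accelerated descent).** Suppose Assumptions 1 and 2 hold. Let $T=hN^2$ and $\rho=c_1J^{-35}$, where $c_1$ is a sufficiently small absolute constant. If $M^2T\Theta_T(x)\le\rho^2$, then with probability at least $1/2$,

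$$F(x)-F(\widetilde x^N)\gtrsim\Theta_T(x).$$

If $M=0$, this inequality also holds in expectation.

Thus $N$ epochs make the progress of a proximal step with parameter $hN^2$. Without long steps, the learning rates of $N$ epochs add up to only $hN$.

**Lemma 4 (One cycle).** Suppose Assumptions 1 and 2 hold, and let $x^+$ be the output of the cycle under Option I. For every $0<T\le h4^J$,

$$F(x)-\mathbb E[F(x^+)]\gtrsim\min\Big\{\Theta_T(x),\ \frac{\rho^2}{M^2T}\Big\}.$$

### 4.2 Convergence Properties: Non-strongly Convex

Throughout, $0<\epsilon\le\Delta_0/2$.

**Theorem 1 (General convex).** Suppose Assumptions 1 and 2 hold. Algorithm 1 with Option I attains $\mathbb E[F(z_l)]-F^*\le\epsilon$ within

$$\widetilde{\mathcal O}\Big(\Big(n\Lambda+\sqrt{n\Lambda LR^2/\epsilon}\Big)\log\frac{\Delta_0}\epsilon\Big)$$

oracle calls.

Up to logarithms, the error therefore decays as the inverse square of the number of passes.

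### 4.3 Convergence Properties: Strongly Convex

**Theorem 2 (Strongly convex).** Suppose Assumptions 1–3 hold. Algorithm 1 with Option I attains $\mathbb E[F(z_l)]-F^*\le\epsilon$ within

$$\widetilde{\mathcal O}\Big(\big(n\Lambda+\sqrt{n\Lambda\kappa}\big)\log\frac{\Delta_0}\epsilon\Big)$$

oracle calls.

The factor $\Lambda$ is transient. Once the gap is at most $\mu/(2M^2)$, the current sublevel set has radius at most $1/M$, and the per-cycle contraction in the proof holds with $\Lambda=2$. Also, $\mu$ is the actual growth constant of $F$, which may be much larger than the regularization parameter.

**Theorem 3 (Quadratic objectives).** Suppose Assumption 1 holds and $F$ is quadratic with smallest nonzero Hessian eigenvalue $\mu$. With either option, Algorithm 1 attains expected error $\epsilon$ within

$$\widetilde{\mathcal O}\big((n+\sqrt{n\kappa})\log(\Delta_0/\epsilon)\big)$$

oracle calls.

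Option II uses no function values, and all its coefficients are fixed in advance by $n$ and $L$.

A sublevel set can be much wider than the initial distance to a solution. The reduction of Allen-Zhu and Hazan [24] removes this loss, at the price of knowing the problem constants.

**Corollary 1 (Initial distance).** Suppose that $M$ and a bound $R_0\ge\operatorname{dist}(z_0,X^*)$ are known, as well as $\mu$ in the case of Theorem 2. Applying Algorithm 1 to a sequence of regularized objectives attains error $\epsilon$ with probability at least $3/4$. The cost is that of Theorem 1 or 2, with $R$ replaced by $R_0$.

Consider logistic regression started at zero. If the unregularized loss has a minimizer, its norm is a valid $R_0$ for every $\tau$. If the data are separable with margin $\gamma$ and $\tau\le1/2$, comparison with a separator of norm $\log(1/\tau)/\gamma$ gives $R_0=\mathcal O(\log(1/\tau)/\gamma)$. In both cases $1+MR_0$ grows at most logarithmically in $1/\tau$.

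### 4.4 The Role of the Averaged Snapshot

**Proposition 1 (Last-iterate snapshot).** Let $n$ be even, $m=2n$ and $\eta L\le1/8$. Replace (5) by

$$\widetilde x^s=x^s_m,\qquad x^{s+1}_0=\widetilde x^s-\beta\nabla F(\widetilde x^s).$$

There is a least-squares problem satisfying Assumption 1 on which one coordinate, indexed by $0$, satisfies

$$\mathbb E\big[(\widetilde x^{s+1}_{(0)})^2\big]\ge\frac{(\eta L)^4(\beta L)^2}{64n}\,\mathbb E\big[(\widetilde x^s_{(0)})^2\big].$$

For fixed $\eta L$, the last-iterate snapshot thus diverges in mean square under repeated steps $\beta$ of order $\sqrt n/L$. For $\beta=(a_s-1)h$, the factor above equals $(a_s-1)^2(\eta L)^6n/16$. By contrast, the constants in Lemma 3 do not depend on $n$.

### 4.5 Complexity Analysis

An epoch costs $n+2m=5n$ oracle calls. Its inner loop is that of VR-SGD, so the sparse implementations discussed in [1] apply to it unchanged. The long step adds one vector update per epoch. Option II stores the same vectors as VR-SGD, and Option I also stores the best snapshot.

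## 5 Conclusions

One long gradient step per epoch gives VR-SGD the optimal complexity on quadratic finite sums, up to logarithms, and accelerated rates on logistic regression. In this sense, the observation of [1] that an averaged snapshot with larger learning rates can replace momentum has a rigorous counterpart. It remains open whether the logarithmic factors can be removed, and what the best dependence on $MR$ is.

## Appendix A: Proof of Lemma 1

By induction, $u_r\in(-1/3,2/3)$ for all $r$, and $u_r\in(1/6,2/3)$ for odd $r$. Hence $2^{\nu(r)}|u_r|\in(1/6,2/3)$ for $r\ge1$, which gives

$$\tfrac13\,2^{-\nu(r)}\le|\sin\pi u_r|\le3\cdot2^{-\nu(r)}.\tag{7}$$

This proves (a).

By continuity we may assume $\lambda>0$. Write $\lambda=\sin^p\alpha$ with $0<\alpha\le\pi/2$, and put $v_r=\sin\alpha/|\sin\pi u_r|$. Then

$$|1-a_r\lambda|=|1-v_r^p|\le\begin{cases}|1-v_r^2|,&v_r<1,\\[2pt] \frac p2\,|1-v_r^2|,&v_r\ge1.\end{cases}\tag{8}$$

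The second case follows from the concavity of $y\mapsto y^{p/2}$.

**Dyadic blocks.** We have the identity

$$\Big(1-\frac{\sin^2\alpha}{\sin^2\psi}\Big)\Big(1-\frac{\sin^2\alpha}{\cos^2\psi}\Big)=1-\frac{\sin^22\alpha}{\sin^22\psi}.$$

Together with the recursion for $u_r$, it gives by induction

$$\prod_{r=kq}^{(k+1)q-1}(1-v_r^2)=1-\frac{\sin^2q\alpha}{\sin^2\pi u_k}\tag{9}$$

for every power of two $q$ and every $k\ge1$. By (7), the absolute value of (9) is at most

$$\max\big\{1,\ 9A_{kq}\min(\alpha^2,q^{-2})\big\}.$$

**Arbitrary windows.** Let $\ell=t-s\ge2$ and $z=\ell\alpha$. Let $r^*$ maximize $\nu(r)$ over $s<r<t$, and put $q_0=2^{\nu(r^*)}$. Then $r^*-s\le q_0$ and $t-r^*\le q_0$. There are at most $n_0=1+\log_2(1+3z)$ powers of two in $[1/(3\alpha),\ell]$.

Split $\{s+1,\ldots,r^*-1\}$ into blocks according to the binary expansion of its length, with the largest block next to $r^*$. A block of length $q$ starts at an odd multiple of $q$. Its factor is at most $9$, and is at most $1$ unless $q\ge1/(3\alpha)$. These blocks therefore contribute at most $9^{n_0}$.

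Split $\{r^*,\ldots,t-1\}$ in the same way into blocks of lengths $q_1>q_2>\cdots$. Block $i$ starts at an odd multiple of $q_{i-1}$. With $b_i=\max\{1,q_i\alpha\}$, its factor is at most $9(b_{i-1}/b_i)^2$, and is at most $1$ unless $q_{i-1}\ge1/(3\alpha)$. The ratios are at least one and telescope, so these blocks contribute at most $9^{n_0+1}b_0^2$.

By (7), $v_r\ge1$ whenever $2^{\nu(r)}\ge5/\alpha$. The window contains at least $z/10-1$ such indices. Since $p/2\le e^{-1/(2J)}$, inequality (8) yields

$$|P_{s,t}(\lambda)|\lesssim(1+z)^7e^{-z/(20J)}\Big(1+z^2\frac{A_{r^*}}{\ell^2}\Big).\tag{10}$$

For $\ell=1$ the product is empty, and (10) holds with $A_{r^*}$ replaced by zero.

**Part (b).** Since $\ell^{1/J}\le2$, we have $\lambda\le(z/\ell)^p\le2(1+z)^2/\ell^2$. Also $N^{-2}\le\ell^{-2}$. Maximizing over $z$ in (10) gives

$$(\lambda+N^{-2})|P_{s,t}(\lambda)|\lesssim J^{11}\big(\ell^{-2}+A_{r^*}\ell^{-4}\big)\le J^{11}\chi_{s,t}.$$

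If $s=0$ or $t=N$, then $A_{r^*}\le\ell^2$. The case $s=0$ gives the second claim.

**Parts (c) and (d).** Suppose first that $\lambda\le1/(9N^2)$. All factors then lie in $[0,1]$. Since $\sum_{r<N}A_r\le N^2/2$, we get $0\le1-P_{s,N}(\lambda)\le5N^2\lambda$. By (7), $a_{N/2}\ge(N/6)^p\ge N^2/72$, so $P_{0,N}(\lambda)\le1-N^2\lambda/72$.

Now suppose that $\lambda>1/(9N^2)$. Part (c) follows from (10) and $A_{r^*}\le\ell^2$. By (8), and by (9) with $k=1$,

$$|P_{0,N}(\lambda)|\le\prod_{q=1,2,4,\ldots,N/2}\cos^2q\alpha.$$

Here $\alpha\ge\lambda^{1/p}\ge1/(18N)$, so one of the angles $q\alpha$ lies in $[1/36,\pi/2]$. Thus $|P_{0,N}(\lambda)|\le\cos^2(1/36)$, which proves (d). ∎

## Appendix B: Proof of Lemma 2

For $0\le r<t$, write $r\prec t$ if $r=0$ or $t-r<2^{\nu(r)}$. Note that $r\prec t$ implies $2^{\nu(t)}\le t-r$.

For any integer $r$,

$$\sum_{s:\ 2^{\nu(s)}\le s-r}\frac{A_s}{(s-r)^2}\le2(J+1),\qquad\sum_{s:\ 2^{\nu(s)}\le r-s}\frac{A_s}{(r-s)^2}\le2(J+1),\tag{11}$$

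where $1\le s\le N$. Indeed, the indices with $\nu(s)=i$ are spaced $2^{i+1}$ apart, so each $i$ contributes at most $\sum_{k\ge0}(2k+1)^{-2}<2$.

Define weights by $\omega_0=1$ and

$$\Gamma_t=\sum_{r\prec t}\frac{\omega_r}{(t-r)^2},\qquad\omega_t=\theta A_t\Gamma_t,\qquad\Omega_t=\sum_{r<t}\frac{\omega_r}{(t-r)^2}.$$

By (11), $\sum_{t=1}^N\omega_t\le2\theta(J+1)\sum_{t=0}^N\omega_t$. Hence $\sum_{t=0}^N\omega_t\le2$.

Next, expand $\omega_s$ for each $s<t$ with $s\not\prec t$, and use

$$\frac1{(s-r)^2(t-s)^2}\le\frac2{(t-r)^2}\Big(\frac1{(s-r)^2}+\frac1{(t-s)^2}\Big).$$

Both sums in (11) apply, and we obtain

$$\Omega_t-\Gamma_t=\theta\sum_{r<t}\omega_r\sum_{\substack{s<t\\ r\prec s,\ s\not\prec t}}\frac{A_s}{(s-r)^2(t-s)^2}\le8\theta(J+1)\Omega_t=\frac{\Omega_t}2.$$

Thus $\Omega_t\le2\Gamma_t$, and consequently

$$\sum_{s<t}\chi_{s,t}\omega_s=\Omega_t+\sum_{0<r<t}\frac{A_r\Omega_r}{(t-r)^2}\le\Big(1+\frac2\theta\Big)\Omega_t\le\frac6\theta\Gamma_t.$$

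Put $X=2E/\theta$. We claim that $d_t\le X\omega_t$ for all $t$. This holds for $t=0$. For $t\ge1$, induction and $\Gamma_t\ge t^{-2}$ give

$$d_t\le A_t\Gamma_t\,(E+\theta X/2)=X\omega_t.$$

Summing over $t$ completes the proof. ∎

## Appendix C: Proof of Lemma 3

Translate so that $x=0$, and put $g=\nabla F(0)$ and $H=\nabla^2F(0)$.

By (3), the kernel of the Hessian is the same at every point. Along this kernel $F$ is constant, because it is bounded below, and each convex $f_i$ is affine with a fixed slope. The iterates never move in these directions, so we may assume $H\succ0$.

Define the commuting matrices

$$B=\eta H,\quad Q=I-B,\quad S_k=\sum_{i<k}Q^i,\quad W=BS_m,\quad\Psi=\frac{S_m}m,$$

$$\widehat W=W+N^{-2}I,\qquad\widehat H=hH+N^{-2}I.$$

If $b$ is an eigenvalue of $hH$, the corresponding eigenvalues $\lambda$ of $W$ and $\psi$ of $\Psi$ satisfy

$$\frac b{1+b}\le\lambda=\psi b\le\min\{1,b\},\qquad0\le1-\psi\le\min\{1,b\}.\tag{12}$$

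Let $g_0=\Psi hg$ and $D=\|hg\|_{\widehat H^{-1}}$. By (12),

$$\|g_0\|_{\widehat W^{-1}}\le D,\qquad\|g_0\|_{hH}\le\sqrt2D,\qquad\Psi^2\widehat H\preceq\widehat W.\tag{13}$$

For a sequence $v=(v_0,\ldots,v_{m-1})$, write

$$|v|^2=\sum_k\|v_k\|^2,\qquad\mathcal E(v)^2=\sum_k\|v_k\|_B^2.$$

For a random scalar or vector $Y$, write $[Y]=(\mathbb E\|Y\|^2)^{1/2}$. These quantities are finite because the sample space is finite. We take $c_0\le1/8$. The implicit constants in Steps 1–6 do not depend on $c_0$ or $c_1$.

**Step 1: Comparison of $D$ and $\Theta_T$.** Put $\Theta=\Theta_T(0)$ and $I_T=D^2/h=g^T(H+I/T)^{-1}g$. Take $c_1\le1/2$.

The proximal point $z$ satisfies $\|z\|^2\le2T\Theta$, so $M\|z\|\le1$. By (3),

$$\Theta\le\max_z\Big\{-g^Tz-\tfrac16\|z\|^2_{H+I/T}\Big\}=\tfrac32I_T.$$

Conversely, take $z=-t(H+I/T)^{-1}g$ with $t=\min\{1/3,\ (M^2TI_T)^{-1/2}\}$. Then $M\|z\|\le1$, and (3) gives $\Theta\ge tI_T/2$. If $t<1/3$, this would imply $M^2T\Theta>3/2$, contrary to the hypothesis. Hence

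$$\tfrac23\Theta\le D^2/h\le6\Theta,\qquad MND\le\sqrt6\,\rho.\tag{14}$$

**Step 2: An auxiliary process.** Let $\mathcal B$ be the ball of radius $\delta/(2M)$ about zero, or the whole space if $M=0$. On $\mathcal B$,

$$(1-\delta)H\preceq\nabla^2F\preceq(1+\delta)H.$$

Define $\varphi$ on $\mathcal B$ by $\eta\nabla F(z)=\eta g+Bz+B^{1/2}\varphi(z)$. Extend it to all $z$ by composing with the projection onto $\mathcal B$ in the $H$-norm. Then

$$\varphi(0)=0,\qquad\|\varphi(z)-\varphi(z')\|\le\delta\|z-z'\|_B\quad\text{for all }z,z'.\tag{15}$$

The auxiliary process uses the same random indices as the algorithm, and we denote it by the same symbols. Its epoch $s$ starts at $y_s=x^s_0$, with $y_1=0$, and follows

$$x^s_{k+1}=Qx^s_k-\eta g-B^{1/2}\varphi(x^s_k)-\eta\zeta^s_k.$$

Here $\zeta^s_k$ is the estimator in (4) minus $\nabla F(x^s_k)$ if $x^s_k$ and $\widetilde x^{s-1}$ both lie in $\mathcal B$, and it is zero otherwise. These vectors are martingale differences. Put

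$$Z_s=\eta\sum_k\zeta^s_k,\qquad G_s=y_s-x^s_m-Z_s,\qquad\sigma_s=[Z_s].$$

Call epoch $s$ *regular* if $x^s_k\in\mathcal B$ for all $k<m$ and $M\mathcal E(x^s-\widetilde x^s)\le\delta$. Put $r_s=h\nabla F(\widetilde x^s)-G_s$ for a regular epoch, and $r_s=0$ otherwise. The next starting point is

$$y_{s+1}=y_s-a_sG_s-q_s,\qquad q_s=Z_s+(a_s-1)r_s.\tag{16}$$

If epochs $1,\ldots,N$ are all regular, the auxiliary process coincides with the algorithm.

In a regular epoch, $G_s=\eta\sum_k\nabla F(x^s_k)$. Expand each gradient at $\widetilde x^s$. The linear terms cancel because $\widetilde x^s$ is the average, and Assumption 2 bounds the remainder by $M\mathcal E(x^s-\widetilde x^s)^2$. Thus, in every epoch,

$$\|r_s\|\le\delta\,\mathcal E(x^s-\widetilde x^s).\tag{17}$$

**Step 3: Linear response.** For any random sequence $\xi$, define

$$\mathcal R^s_k(\xi)=\sum_{i<k}Q^{k-1-i}\big(B^{1/2}\xi_i+\eta\zeta^s_i\big).$$

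We claim that

$$\begin{aligned}
[\mathcal E(\mathcal R^s(\xi))]&\le[\,|\xi|\,]+\sigma_s,\\
[W^{-1/2}(\mathcal R^s_m(\xi)-Z_s)]&\le[\,|\xi|\,]+\sigma_s,\\
[\max_k\|\mathcal R^s_k(\xi)\|]&\le[\,|\xi|\,]+4\sigma_s.
\end{aligned}\tag{18}$$

Work in an eigenbasis of $H$, and use

$$\sum_{i<m}BQ^{2i}\preceq\sum_{i<m}BQ^i=W\preceq I.$$

The terms containing $\xi$ are bounded pathwise, by Young's convolution inequality in the first line and by Cauchy–Schwarz in the other two.

For the noise terms in the first two lines, use orthogonality of martingale differences, together with $(I-Q^i)^2\preceq W$ for $i\le m$.

For the noise term in the third line, summation by parts bounds each coordinate by twice the largest absolute partial sum of that coordinate of $\eta\zeta^s$. Doob's inequality then gives $4\sigma_s$. This proves (18).

For any vector $w$, possibly random, put $v=By_s+\eta g+B^{1/2}w$. Solving the recursion gives

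$$x^s_k=y_s-S_kv-\mathcal R^s_k(\varphi(x^s)-w),\qquad G_s=S_mv+\mathcal R^s_m(\varphi(x^s)-w)-Z_s.\tag{19}$$

**Step 4: Bounds for one epoch.** Set $x^0_k=0$ for all $k$, and define

$$V_s=[\mathcal E(x^s-\widetilde x^s)],\qquad U_s=[\mathcal E(x^{s+1}-x^s)]\qquad(s\ge0),$$

$$\gamma_s=[\widehat W^{1/2}G_s]+\sigma_s,\qquad d_s=A_s\gamma_s\qquad(s\ge1).$$

Also put $d_0=D$ and $d_{-1}=0$.

By (2), the conditional second moment of $\zeta^{s+1}_k$ is at most $2L\|x^{s+1}_k-\widetilde x^s\|_H^2$. Since $2\eta L=\delta^2$,

$$\sigma_{s+1}\le\delta(U_s+V_s).\tag{20}$$

Take $w=\varphi(\widetilde x^s)$ in (19). By (15) and (18), $[S_mv-G_s]\le\delta V_s+\sigma_s$. Since $0\preceq S_m-S_k\preceq Q^kS_m$,

$$\sum_k\|(S_m-S_k)v\|_B^2\le\|S_mv\|_W^2.$$

The average $\widetilde x^s$ minimizes $\mathcal E(x^s-z)$ over $z$. Comparing it with $z=y_s-S_mv$ gives

$$V_s\le[W^{1/2}G_s]+2\delta V_s+2\sigma_s.$$

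Using also $[G_s]\le N\gamma_s$, $\|S_kv\|\le\|S_mv\|$ and the third line of (18), we conclude that

$$V_s\le4\gamma_s,\qquad[\max_k\|x^s_k-y_s\|]\lesssim N\gamma_s.\tag{21}$$

By (17) and Lemma 1(a), $[q_s]\lesssim\sigma_s+\delta d_s$.

Now take $w=0$ in (19), and subtract consecutive epochs. For $s\ge1$, (15) and (18) give

$$U_s\le[W^{1/2}(y_{s+1}-y_s)]+\delta U_s+\sigma_s+\sigma_{s+1}.$$

For $s=0$, (13) gives $U_0\le\sqrt2D+\delta U_0+\sigma_1$. Combining these bounds with (16), (20) and (21), we obtain

$$U_s\lesssim d_s,\qquad\sigma_{s+1}\lesssim\delta d_s,\qquad[q_s]\lesssim\delta(d_s+d_{s-1}).\tag{22}$$

**Step 5: Bounds across epochs.** With $w=0$, (19) reads

$$G_s=g_0+Wy_s+\mathcal R^s_m(\varphi(x^s))-Z_s.$$

Subtracting consecutive equations and using (16), we can write

$$G_1=g_0+W^{1/2}e_0,\qquad G_{s+1}=(I-a_sW)G_s+W^{1/2}e_s.$$

By (18), $[e_0]\le\delta U_0+\sigma_1$, and $[e_s]\le[q_s]+\delta U_s+\sigma_s+\sigma_{s+1}$ for $s\ge1$. Hence, by (22),

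$$G_t=P_{0,t}(W)g_0+\sum_{s<t}P_{s,t}(W)W^{1/2}e_s,\qquad[e_s]\lesssim\delta(d_s+d_{s-1}).\tag{23}$$

Apply Lemma 1(b) and (13). Since $\chi_{s,t}\le4\chi_{s-1,t}$ and $\chi_{t-1,t}=1$,

$$\gamma_t\le\frac{KD}{t^2}+C\delta K\sum_{s<t}\chi_{s,t}d_s.$$

For small $c_0$ we have $C\delta K\le\theta^2/12$. Lemma 2 with $E=KD$ now yields

$$\Sigma:=\sum_{t=0}^Nd_t\lesssim JKD.\tag{24}$$

Summing (16) and (21) over the epochs gives

$$\big[\max_{s\le N,\,k}\|x^s_k\|\big]+\big[\max_{s\le N}\mathcal E(x^s-\widetilde x^s)\big]\lesssim N\Sigma\lesssim JKND.\tag{25}$$

**Step 6: The last snapshot.** We have the telescoping identity

$$\sum_{s<t<N}a_t\lambda P_{s,t}(\lambda)=1-P_{s,N}(\lambda).$$

Since $W^{-1}g_0=H^{-1}g$, equations (16) and (23) give

$$y_N=-(I-P_{0,N}(W))H^{-1}g-\sum_{s<N}(I-P_{s,N}(W))W^{-1/2}e_s-\sum_{0<s<N}q_s.$$

By Lemma 1(c), the last two sums have root mean square $\widehat W$-norm at most $C\delta K\Sigma$.

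Averaging (19) over $k$, with $w=0$, gives

$$\widetilde x^N=\Psi y_N-(I-\Psi)H^{-1}g-\frac1m\sum_k\mathcal R^N_k(\varphi(x^N)).$$

Here $[\,|\varphi(x^N)|\,]\le\delta\sum_{s<N}U_s\lesssim\delta\Sigma$ and $\sigma_N\lesssim\delta\Sigma$. By (18) and Jensen's inequality, the last term has root mean square $\widehat H$-norm at most $C\delta\Sigma$.

Define

$$\bar x=-(I-\Psi P_{0,N}(W))H^{-1}g,\qquad Y=\|\widetilde x^N-\bar x\|_{\widehat H}.$$

By (13) and (24),

$$[Y]\lesssim\delta K\Sigma\lesssim\delta JK^2D\lesssim c_0D.\tag{26}$$

By Lemma 1(d) and (12), in each eigendirection

$$1-\psi^2P_{0,N}(\lambda)^2\gtrsim\frac b{b+N^{-2}},\qquad|1-\psi P_{0,N}(\lambda)|\lesssim\frac b{b+N^{-2}}.$$

Therefore $\|\bar x\|_{\widehat H}\lesssim D$, and for an absolute constant $c_2>0$,

$$hg^T\bar x+\tfrac12\|\bar x\|_{hH}^2=-\tfrac h2\,g^T\big(I-\Psi^2P_{0,N}(W)^2\big)H^{-1}g\le-c_2D^2.$$

Whenever $\widetilde x^N\in\mathcal B$, the Hessian bound on $\mathcal B$ gives

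$$h\,(F(\widetilde x^N)-F(0))\le-c_2D^2+C(DY+Y^2+\delta D^2).\tag{27}$$

**Step 7: Choice of constants.** By (26), we can fix $c_0$ so small that the right side of (27) is at most $-c_2D^2/2$, both in expectation and with probability at least $3/4$.

By (14), $M$ times the right side of (25) is at most $CJK\rho\lesssim(c_1/c_0)\delta$. Fix $c_1$ small relative to $c_0$. Markov's inequality then shows that all $N$ epochs are regular with probability at least $3/4$.

Both events hold with probability at least $1/2$. The auxiliary process is then the algorithm, and (14) gives the claimed decrease.

If $M=0$, every epoch is regular, so we may take expectations in (27). ∎

## Appendix D: Proofs of Lemma 4, Theorems 1–3 and Corollary 1

**Proof of Lemma 4.** We first treat epoch 1, by the argument used in [5], [6] and in Appendix G of [1]. Drop the superscript and put

$$b_k=F(x)-F(x_k)-\langle\nabla F(x_k),x-x_k\rangle\ge0.$$

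Smoothness, Young's inequality and (2) give, for any fixed $w$ and conditionally on $x_k$,

$$\mathbb EF(x_{k+1})\le F(x_k)+\langle\nabla F(x_k),w-x_k\rangle+\frac{\eta L}{1-\eta L}b_k+\frac{\|x_k-w\|^2-\mathbb E\|x_{k+1}-w\|^2}{2\eta}.$$

Take $w=(x+z)/2$, where $z$ attains the minimum in $\Theta_h(x)$. Since $\eta L\le1/3$, convexity bounds the sum of the first three terms by $(F(x)+F(z))/2$. Summing over $k\le m-2$ gives

$$\mathbb EF(\widetilde x^1)\le F(x)-\frac{m-1}{2m}(F(x)-F(z))+\frac{\|x-z\|^2}{8h}\le F(x)-\frac{\Theta_h(x)}4.\tag{28}$$

The quantity $\Theta_T$ is nondecreasing in $T$. Moving a quarter of the way to the proximal point shows that $\Theta_T\ge\Theta_{4T}/4$.

If $T\le h$, the claim follows from (28). Otherwise, put $T_j=h4^j$. Call $j$ admissible if $T_j\le T$ and either $j=0$ or $M^2T_j\Theta_{T_j}\le\rho^2$. Let $j$ be the largest admissible index.

Option I never increases $F$. Hence (28) or Lemma 3 shows that the expected decrease is at least $c\Theta_{T_j}$.

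If $T_{j+1}>T$, then $\Theta_{T_j}\ge\Theta_T/4$. Otherwise, since $j+1$ is not admissible,

$$\Theta_{T_j}\ge\frac{\Theta_{T_{j+1}}}4\ge\frac{\rho^2}{4M^2T}.\qquad∎$$

**Proof of Theorems 1 and 2.** Consider a cycle that starts at a point with gap $\Delta\ge\epsilon/2$ and distance $r\le R$ from $X^*$. Put $\widehat\kappa=2LR^2/\epsilon$ for Theorem 1 and $\widehat\kappa=2\kappa$ for Theorem 2. In both cases $r^2/\Delta\le\widehat\kappa/L$.

Let $t=\rho/\Lambda$ and $T=tr^2/\Delta$. Moving a fraction $t$ of the way to $X^*$ gives

$$\Theta_T\ge t\Delta-\frac{t^2r^2}{2T}=\frac{t\Delta}2.$$

Since $Mr\le\Lambda$, we also have $\rho^2/(M^2T)\ge t\Delta$.

Recall that $h=c_0^2n/(LJ^{46})$. Let $J_*$ be the least $J\ge1$ with

$$c_0^24^JJ^{-46}\ge\frac{\widehat\kappa}{n\Lambda}.$$

Then $2^{J_*}=\widetilde{\mathcal O}\big(1+\sqrt{\widehat\kappa/(n\Lambda)}\big)$, and $T\le h4^{J_*}$ in every cycle of order $J_*$.

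Put $\beta=cJ_*^{-35}/\Lambda$. By Lemma 4, the gap $\Delta^+$ after such a cycle satisfies

$$\mathbb E\Delta^+\le(1-\beta)\Delta+\beta\epsilon/2.$$

By monotonicity this also holds when $\Delta<\epsilon/2$. Cycles of other orders do not increase the gap. Hence $\lceil\beta^{-1}\log(2\Delta_0/\epsilon)\rceil$ cycles of order $J_*$ suffice.

One such cycle occurs in every $2^{J_*}$ consecutive cycles. The first $l$ cycles contain

$$\sum_{i\le l}2^{\nu(i)+1}\le2l(1+\log_2l)$$

epochs, each costing $\mathcal O(n)$ calls. The total cost is therefore

$$\widetilde{\mathcal O}\Big(n\Lambda\Big(1+\sqrt{\widehat\kappa/(n\Lambda)}\Big)\log\frac{\Delta_0}\epsilon\Big),$$

which proves both theorems. ∎

**Proof of Theorem 3.** For Option I, apply Theorem 2 with $M=0$.

For Option II, diagonalizing the Hessian gives

$$\Theta_T(x)\ge\frac{\mu T}{1+\mu T}(F(x)-F^*).$$

By the last statement of Lemma 3, no cycle increases the expected gap. Every cycle with $h4^J\ge1/\mu$ reduces it by a constant factor. The preceding count of epochs now applies with $\Lambda=1$. ∎

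**Proof of Corollary 1.** Let $\tau_k=L2^{-k}$ and $F_k(x)=F(x)+\frac{\tau_k}2\|x-z_0\|^2$. These functions satisfy Assumptions 1–3 with constants $2L$, $M$ and $\tau_k$. Stage $k$ seeks a point with

$$F_k(x)-\min F_k\le\tau_kR_0^2.$$

The point $z_0$ satisfies this for $k=0$.

We have $F^*\le\min F_k\le F^*+\tau_kR_0^2/2$. Hence a successful output of stage $k-1$ has $F_k$-gap at most $3\tau_kR_0^2$. Its sublevel set for $F_k$ therefore has radius at most $\sqrt6R_0$.

Apply Theorem 2 from that point with expected accuracy $\tau_kR_0^2/(16k^2)$. By Markov's inequality, all stages succeed with probability at least $7/8$.

For Theorem 1, stop at the first $k$ with $\tau_k\le\epsilon/(2R_0^2)$.

For Theorem 2, stop at the first $k$ with $\tau_k\le\mu$. The $F$-gap is then at most $\min\{\Delta_0,\frac32\mu R_0^2\}$, so the sublevel set of $F$ has radius at most $\sqrt3R_0$. Finish by applying Theorem 2 to $F$ with expected accuracy $\epsilon/8$.

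In both cases there are logarithmically many stages, each within the stated cost. ∎

## Appendix E: Proof of Proposition 1

Use coordinates $0,1,\ldots,n/2$ and the $n$ components

$$f_{j,\pm}(x)=\frac L4\big(x_{(0)}\pm x_{(j)}\big)^2,\qquad1\le j\le n/2.$$

The Hessian of $F$ is $\operatorname{diag}(L/2,L/n,\ldots,L/n)$.

Condition on $\widetilde x^s$. In epoch $s+1$, let $v_k=x^{s+1}_k-\widetilde x^s$, and let $\zeta_k$ be the error of the gradient estimator. A prime denotes the coordinates other than $0$. Averaging over the index and its sign gives

$$\mathbb E\,\zeta_{k,(0)}^2=\frac{L^2}{2n}\,\mathbb E\|v_k'\|^2,\qquad\mathbb E\|\zeta_0'\|^2\ge\frac{L^2}4v_{0,(0)}^2=\frac{\beta^2L^4}{16}(\widetilde x^s_{(0)})^2.$$

By orthogonality of martingale differences,

$$\mathbb E\|v'_{m-1}\|^2\ge\eta^2\Big(1-\frac{\eta L}n\Big)^{2(m-2)}\mathbb E\|\zeta'_0\|^2\ge\frac{\eta^2}2\,\mathbb E\|\zeta'_0\|^2.$$

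For the same reason, $\mathbb E(\widetilde x^{s+1}_{(0)})^2\ge\eta^2\,\mathbb E\,\zeta_{m-1,(0)}^2$. Combining these bounds proves the claim. ∎
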